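# Continuation Value Methods for Autoregressive States: Polynomial Cost in Dimension, Horizon and Accuracy

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study discounted dynamic programs with finitely many actions and bounded measurable rewards, whose transitions have bounded densities with respect to a reference Markov process. Suppose the reference process is a $d$-dimensional Gaussian first order autoregression with persistence bounded away from one. Then, for every $\eta>0$, continuation values and a near-optimal policy can be computed at cost $O(d^{\kappa}(1-\beta)^{-3-\eta}\varepsilon^{-2-\eta})$. Here $\beta$ is the discount factor and $\varepsilon$ is the root mean square error under the stationary distribution, with values scaled to $[-1,1]$. The exponent $\kappa$ depends on $\eta$, the persistence, the number of actions and the density bound, but not on $\beta$ or $\varepsilon$. A second algorithm computes continuation values from a number of reward and density evaluations that is polynomial in $1/(1-\beta)$ and $1/\varepsilon$ and independent of $d$. The first result rests on a general theorem showing that continuation decomposability needs to hold only up to a constant error.

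Keywords: Continuation values, curse of dimensionality, randomized algorithms, dynamic programming

## 1. Introduction

Dynamic decisions in economics are usually driven by persistent variables, such as wages, productivity and demand. Ma and Stachurski (2017), building on Jovanovic (1982), factor the Bellman operator as $T=RL$, where $L$ takes expectations and $R$ maximizes, and then iterate with $Q=LR$. In the problems they call continuation decomposable, some state variables say nothing about the next state once the others are known, so $Q$ need not track them. The persistent variables remain, and a grid for them has size exponential in their number.

The same obstacle limits the best known positive result on the curse of dimensionality. Rust (1997) solves problems with finitely many actions and bounded Lipschitz transition densities in time polynomial in the dimension $d$, the horizon $H:=1/(1-\beta)$ and the inverse accuracy $1/\varepsilon$. Bray (2022) shows that Rust's algorithm is polynomial only if almost all state variables behave like IID draws. How far randomization reaches is still debated (see Rawat and Rust (2026)).

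Methods that admit many persistent variables give up one of the three polynomial bounds. The cost in Kearns et al. (2002) is exponential in $H$. Beck et al. (2023) obtain a power of $1/\varepsilon$ whose exponent grows with $H$. For Gaussian transitions, Belomestny et al. (2024) obtain a power of the horizon whose exponent grows with $d$. For optimal stopping, Chen and Goldberg (2026) obtain a power of the horizon whose exponent grows with $1/\varepsilon$.

Here we obtain all three bounds together. We require bounded densities relative to a persistent reference process, where Rust's reference process is IID uniform. No continuity is assumed of rewards or densities. When the reference process is a Gaussian autoregression or a product of finite chains, with persistence bounded away from one, the cost is polynomial in $d$ and $H$ and of order $\varepsilon^{-2-\eta}$ (theorem 4.2). Integrating a single bounded function already costs order $\varepsilon^{-2}$. In the Gaussian case we can also make the number of evaluations independent of $d$, at the price of larger powers of $H$ and $1/\varepsilon$ (theorem 4.3). To our knowledge, no earlier bound for these problems is jointly polynomial in $d$, $H$ and $1/\varepsilon$.

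A better linear approximation of the expectation operator cannot give such bounds. For $d$ independent autoregressions with coefficient $\rho$, that operator has at least $\binom dk$ orthogonal eigenfunctions with eigenvalue $\rho^k$. Approximating it to within $\varepsilon$ therefore takes a rank whose exponent in $d$ grows like $\log(1/\varepsilon)$. Our central observation is that a *constant* accuracy, independent of $\beta$ and $\varepsilon$, suffices (theorem 3.1). We use the coarse approximation only to correct the bias of a recursive Monte Carlo estimator, and each correction cuts the remaining error by a constant factor.

The closest precedent is Belomestny (2026), who combines a table of conditional means with a short multilevel recursion and reaches $\varepsilon^{-2-o(1)}$ for fixed $d$ and $\beta$. His table is a grid of size exponential in $d$, and its total variation error is taken below a multiple of $1-\beta$. Rakhsha et al. (2022) also correct an approximate model, with guarantees when its error is small relative to $1-\beta$. Multilevel sampling is due to Heinrich (1998) and Giles (2008), and we use it recursively as in Beck et al. (2023) and Syed and Wang (2023).

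Our results have several limits. Errors are measured in mean square under the stationary distribution of the reference process, whereas Rust's bound is uniform. The autoregression must have nonsingular innovations, which excludes lagged variables as states. The constants and the exponent of $d$ are large, so the results concern orders of growth rather than practical running times.

Section 2 describes the model. Section 3 shows that a coarse approximation suffices. Section 4 constructs one for persistent states and gives the complexity bounds. Section 5 contains examples, and the longer proofs are in the appendices.

## 2. Set Up

**2.1. Preliminaries.** Let $\mathsf Z$ be a Polish space. All functions are Borel measurable. Let $P$ be a stochastic kernel on $\mathsf Z$, called the *reference kernel*, with stationary distribution $\pi$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L_p(\pi)$ norm of a scalar or vector valued function. The norm and inner product of $L_2(\pi)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For matrices, $\|\cdot\|$ is the spectral norm.

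The adjoint $P^*$ is the time reversed kernel, given by $\pi(\mathrm dz)P(z,\mathrm dz')=\pi(\mathrm dz')P^*(z',\mathrm dz)$. Both $P$ and $P^*$ are nonexpansive on every $L_p(\pi)$. The projection of $\mathbb R$ onto $[-1,1]$ is denoted by $\operatorname{clip}$.

**2.2. Sequential Decisions.** A decision problem consists of

- a discount factor $\beta\in(0,1)$, with horizon $H:=1/(1-\beta)$,
- a finite action set $\mathsf A$,
- rewards $r=(r_a)_{a\in\mathsf A}$ on $\mathsf Z$, and
- nonnegative densities $w=(w_a)_{a\in\mathsf A}$ on $\mathsf Z\times\mathsf Z$.

Action $a$ in state $z$ pays $r_a(z)$, and the next state is drawn from
$$P_a(z,\mathrm dz'):=w_a(z,z')P(z,\mathrm dz').$$
We require $P_a(z,\mathsf Z)\le1$. Any missing mass is the probability that the problem ends, so optimal stopping is included.

**Assumption 2.1.** For some $\Lambda\ge2$, there are at most $\Lambda$ actions and $\sum_a w_a(z,z')\le\Lambda$ for all $z,z'$. Moreover, $|r_a(z)|\le1-\beta P_a(z,\mathsf Z)$ for all $a,z$.

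The second condition is a choice of units for bounded rewards. It places the value of every policy in $[-1,1]$.

For $v\colon\mathsf Z\to\mathbb R$ and $\psi\colon\mathsf Z\to\mathbb R^{\mathsf A}$, let
$$Lv:=(P_av)_{a\in\mathsf A}\quad\text{and}\quad R\psi:=\max_a\{r_a+\beta\psi_a\}.$$
The value function $v^*$ is the unique bounded fixed point of $T=RL$. The continuation value function $\psi^*:=Lv^*$ is a fixed point of $Q=LR$. Under assumption 2.1, $|v|\le1$ implies $|Tv|\le1$, and
$$\|Lv\|\le\Lambda\|v\|,\qquad |R\psi-R\phi|\le|\psi-\phi|\ \text{ pointwise}.\tag{1}$$

A *decision rule* $\sigma$ assigns to each state a distribution over actions. We set $P_\sigma:=\sum_a\sigma_aP_a$ and $T_\sigma v:=\sum_a\sigma_ar_a+\beta P_\sigma v$. A *policy* is a sequence of decision rules.

**2.3. Estimators and Cost.** Our algorithms first compute and store some random data. They then return an *estimator* $G$, which is a routine that takes a state $z$, draws fresh random numbers and outputs $G(z)$. Distinct calls are independent given the stored data. Let $\bar G(z)$ be the mean of $G(z)$ given those data. For estimators and other random functions, let
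$$\|G\|_{\mathbb E}:=\Big(\mathbb E\int|G(z)|^2\,\pi(\mathrm dz)\Big)^{1/2},$$
where the expectation covers all randomness. Note that $\|\bar G\|_{\mathbb E}\le\|G\|_{\mathbb E}$.

An algorithm *solves the problem to accuracy* $\varepsilon\in(0,1)$ if it returns an estimator $\Psi$ with $\|\Psi-\psi^*\|_{\mathbb E}\le\varepsilon$. By (1), $R\Psi$ then estimates $v^*$ to the same accuracy.

The *cost* is the worst case number of operations needed to store the data and make one call. An operation is a draw from $\pi$ or $P(z,\cdot)$, a scalar random draw, an evaluation of $r$ or $w$, or an arithmetic step in $\mathbb R^{\mathsf A}$.

Given a scalar estimator $G$, define
$$L_NG(z):=\frac1N\sum_{l=1}^Nw(z,Z_l)\,G(Z_l),\qquad Z_l\overset{\text{IID}}{\sim}P(z,\cdot).$$
Its mean is $L\bar G$. Since $|w|\le\Lambda$ and $\pi$ is stationary,
$$\|L_NG-L\bar G\|_{\mathbb E}^2\le\Lambda^2\|G\|_{\mathbb E}^2/N.\tag{2}$$

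## 3. From Coarse to Accurate Continuation Values

**3.1. General Theory.** We need two ingredients. The first limits how far a policy can concentrate the state, in the spirit of Munos (2007).

**Assumption 3.1.** For some $\Gamma\ge1$, we have $\|P_{\sigma_1}\cdots P_{\sigma_t}f\|\le\Gamma\|f\|$ for all $t$, all decision rules $\sigma_1,\dots,\sigma_t$ and all $f\in L_2(\pi)$.

For optimal stopping of the reference process, $\Gamma=1$. This is what underlies the contraction results of Tsitsiklis and Van Roy (1999) and Ma and Stachurski (2017, theorem 3.2).

The second ingredient is a *coarse scheme* of accuracy $\gamma$ and size $M$. This is a randomized procedure whose input is any bounded scalar estimator $G$. It makes at most $M$ calls to $G$ and at most $M$ other operations, and returns an estimator $\hat LG$ such that

(a) a call to $\hat LG$ takes at most $M$ operations and makes no call to $G$, and

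(b) $\|\hat LG-L\bar G\|_{\mathbb E}\le\gamma\|G\|_{\mathbb E}$.

Given $\eta\in(0,1]$, set
$$\ell:=\Big\lceil\frac2\eta\log_2\frac{144\Lambda^2}{\eta}\Big\rceil\quad\text{and}\quad\gamma:=2^{-\ell-2}.\tag{3}$$
Neither number depends on $\beta$ or $\varepsilon$.

**Theorem 3.1.** *Let assumptions 2.1 and 3.1 hold, and let a coarse scheme of size $M$ be available with the accuracy $\gamma$ in (3). Then the problem can be solved to accuracy $\varepsilon$ at cost*
$$O\big(M^2H\,x^{2+\eta}\log^2x\big),\qquad x:=\Lambda\Gamma H/\varepsilon,$$
*where the implied constant is absolute. The stored data also define a policy whose value $\hat v$ satisfies $\|v^*-\hat v\|_{\mathbb E}\le\varepsilon$, and each of its decisions obeys the same cost bound.*

The algorithm carries each iterate at several levels of accuracy $j=0,\dots,J$. Let $N_k:=\lceil2^{(2+\eta/2)k}\rceil$, and let $V_{t,j}:=0$ whenever $t=0$ or $j<0$. For $t\ge0$ and $0\le j\le J$, define
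$$\Psi_{t+1,j}:=\sum_{i=0}^{j-\ell}L_{N_{j-i}}(V_{t,i}-V_{t,i-1})+\hat L(V_{t,J}-V_{t,j-\ell}),\qquad V_{t+1,j}:=\operatorname{clip}(R\Psi_{t+1,j}).\tag{4}$$
The sum, which is empty if $j<\ell$, is simulated afresh at each call. The last term is prepared once and stored. Thus a call at level $j$ triggers calls only at levels $j-\ell$ and below.

Let $u_t:=\bar V_{t,J}$. The next lemma shows that $Lu_t$ closely follows continuation value iteration.

**Lemma 3.1.** *For all $t\ge0$ and $0\le j\le J$,*
$$\|\Psi_{t+1,j}-Lu_t\|_{\mathbb E}\le2^{-j}\quad\text{and}\quad\|V_{t+1,j}-Tu_t\|_{\mathbb E}\le2^{-j}.$$

*Proof.* Since $1-2^{-\eta/2}\ge\eta/4$, the choice of $\ell$ gives
$$\sum_{k\ge\ell}2^{-\eta k/2}\le\frac1{36\Lambda^2}.\tag{5}$$
We use induction on $t$. Put $f:=0$ if $t=0$ and $f:=Tu_{t-1}$ otherwise. Then $\|V_{t,i}-f\|_{\mathbb E}\le2^{-i}$ for every integer $i\le J$, where for $i<0$ we use $|f|\le1$. Hence
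$$\|V_{t,i}-V_{t,i-1}\|_{\mathbb E}\le3\cdot2^{-i}\quad\text{and}\quad\|V_{t,J}-V_{t,j-\ell}\|_{\mathbb E}\le2^{\ell-j+1}.$$

Given the stored data, the terms of the sum in (4) are independent, and their means add up to $L\bar V_{t,j-\ell}$. By (2) and (5), the squared distance of the sum from this mean is at most
$$\sum_{k=\ell}^{j}\frac{9\Lambda^2\,4^{k-j}}{N_k}\le\frac{4^{-j}}4.$$
By property (b), the last term in (4) lies within $\gamma2^{\ell-j+1}=2^{-j}/2$ of $Lu_t-L\bar V_{t,j-\ell}$. Adding the two errors gives the first claim. The second follows from (1) and $|Tu_t|\le1$. $\square$

Errors do not compound in this induction because each stage is compared with the mean of the previous top level. Appendix B completes the proof of theorem 3.1.

**3.2. Approximate Continuation Decomposability.** Partition $\mathsf Z$ into cells of $\pi$-measure at least $p$. Suppose that finding the cell of a state and sampling $\pi$ within a cell each take one operation. Let $\Pi$ be conditional expectation given the cell.

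If the problem is continuation decomposable with the cell as its effective state, then $L=\Pi L$. A much weaker condition is enough.

**Corollary 3.1.** *Let assumption 2.1 hold and let $\gamma$ be as in (3). If $\|Lv-\Pi Lv\|\le(\gamma/2)\|v\|$ for all $v\in L_2(\pi)$, then theorem 3.1 applies with $M=O(\Lambda^2/(\gamma^2p))$ and $\Gamma=2\Lambda/\sqrt p$.*

Dropping the remaining state variables would in general leave a fixed error. The corollary reaches every accuracy at every discount factor without refining the partition.

## 4. Persistent States

**4.1. An $n$-Step Condition.** Draw $X_0\sim\pi$ and, for $i=1,\dots,n$, draw
$$Y_i\sim P^*(X_{i-1},\cdot)\quad\text{and}\quad X_i\sim P(Y_i,\cdot).\tag{6}$$
Thus $X_{i-1}$ and $X_i$ are two successors of a common state $Y_i$.

**Assumption 4.1.** For some integers $n,D\ge1$, the pair $(X_0,X_n)$ has a density $s$ with respect to $\pi\otimes\pi$, and $\iint s^4\,\mathrm d\pi\,\mathrm d\pi\le D^4$. One can evaluate $s$, and sample the path (6) given its endpoints, in $O(n)$ operations.

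This assumption involves only the reference kernel. For an IID reference process it holds with $n=D=1$. In general, the one-step density of $P$ may be exponentially large or may not exist.

**Proposition 4.1.** *Under assumptions 2.1 and 4.1, assumption 3.1 holds with $\Gamma=(2\Lambda^2)^{n+1}D$.*

**Proposition 4.2.** *Under assumptions 2.1 and 4.1, for every $\gamma\in(0,1)$ there is a coarse scheme of accuracy $\gamma$ and size $O\big(nD^8(20\Lambda^2/\gamma^2)^{8n}\big)$.*

**Theorem 4.1.** *Let assumptions 2.1 and 4.1 hold and let $\eta\in(0,1]$. Then the problem can be solved to accuracy $\varepsilon$, with a policy as in theorem 3.1, at cost at most*
$$D^{19}\Lambda^{cn}H^{3+\eta}\varepsilon^{-2-\eta},$$
*where $c$ depends only on $\eta$.*

*Proof.* Apply theorem 3.1 with $\eta/2$ in place of $\eta$. Because $\Lambda\ge2$, (3) and propositions 4.1–4.2 give $M\le D^8\Lambda^{c'n}$ and $\Gamma\le D\Lambda^{c'n}$, with $c'$ depending only on $\eta$. Finally, $\log^2x$ is at most a multiple of $x^{\eta/2}$. $\square$

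The exponent of $1/\varepsilon$ cannot fall below two. With one action and IID uniform states on $[0,1]$, we have $\psi^*=H\int r\,\mathrm d\pi$, and integrating a bounded function takes order $\varepsilon^{-2}$ evaluations (see, e.g., Novak (1988)). The factor $\Lambda^{cn}$ is also necessary, apart from the value of $c$.

**Proposition 4.3.** *Let $\Lambda\ge8$ and $n\ge1$ be integers, and let $H=4n+2$. There is a family of problems satisfying assumptions 2.1 and 4.1 with $D=2$ on which every algorithm with accuracy $1/(5H)$ has cost greater than $\lfloor(\Lambda/4)^n\rfloor/8$.*

**4.2. Autoregressions.** After an affine change of variables, every stationary Gaussian first order autoregression on $\mathbb R^d$ with nonsingular innovations takes the form
$$Z_{t+1}=AZ_t+\Sigma^{1/2}W_{t+1},\qquad\Sigma:=I-AA^\top,\qquad W_t\overset{\text{IID}}{\sim}N(0,I),\tag{7}$$
with $\pi=N(0,I)$ and $\|A\|<1$. The number $\|A\|$ is the largest canonical correlation between consecutive states.

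**Theorem 4.2.** *Let assumption 2.1 hold, let $\eta\in(0,1]$ and $\rho\in(0,1)$, and suppose that either*

1. *$P$ is given by (7) with $\|A\|\le\rho$, or*
2. *$P$ is a product of $d$ finite chains, each of which has stationary probabilities at least $p>0$ and $L_2$ operator norm at most $\rho$ on functions with mean zero.*

*Then the problem can be solved to accuracy $\varepsilon$, with a policy as in theorem 3.1, at cost at most*
$$C\,d^{\kappa}H^{3+\eta}\varepsilon^{-2-\eta}.$$
*The constants $C$ and $\kappa$ depend only on $\eta$, $\Lambda$, $\rho$ and, in case (2), $p$. The same form of bound holds when all work other than evaluating $r$ and $w$ is counted in elementary scalar operations.*

The reason is that assumption 4.1 holds with $D=2$ and $n$ of order $\log d$. In the Gaussian case a different algorithm removes the dimension from the number of evaluations.

**Theorem 4.3.** *Let assumption 2.1 hold and let $P$ be given by (7) with $\|A\|\le\rho$, where $\rho\in(0,1)$. Then the problem can be solved to accuracy $\varepsilon$ with at most $C(H/\varepsilon)^{\kappa}$ evaluations of $r$ and $w$, where $C$ and $\kappa$ depend only on $\Lambda$ and $\rho$. The remaining work is at most this bound times a polynomial in $d$ and $\log(H/\varepsilon)$.*

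**4.3. Time Complexity.** Table 1 compares these bounds with earlier ones.

TABLE 1. Growth of cost with finitely many actions

| Method | Transitions | Dimension | Horizon | Accuracy |
|---|---|---|---|---|
| Rust (1997) | bounded Lipschitz densities | polynomial | polynomial | $\varepsilon^{-4}$ |
| Beck et al. (2023) | arbitrary | polynomial | enters the exponent | $\varepsilon^{-c(H)}$ |
| Belomestny (2026) | continuous in total variation | held fixed | held fixed | $\varepsilon^{-2-o(1)}$ |
| Theorem 4.2 | bounded densities relative to (7) | $d^\kappa$ | $H^{3+\eta}$ | $\varepsilon^{-2-\eta}$ |
| Theorem 4.3 | bounded densities relative to (7) | no effect on evaluations | $H^\kappa$ | $\varepsilon^{-\kappa}$ |

Note: The first three rows bound the error at a given state or uniformly. The last two bound it in $L_2(\pi)$, with $\Lambda$ and $\rho$ held fixed.

## 5. Applications

Since $r$ and $w$ need only be measurable, any IID variable can be written as a function of extra coordinates in (7), with zero rows and columns in $A$. Theorems 4.2 and 4.3 apply to each of the following problems when the persistence is at most $\rho$.

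**5.1. Job Search.** A worker's offer is a measurable function of IID shocks and of $d$ persistent factors that follow (7). Utility $u$ satisfies $|u|\le1$, and unemployment compensation is $c_0$. In per-period units,

- accepting pays the utility of the offer and has density $0$, and
- rejecting pays $(1-\beta)u(c_0)$ and has density $1$.

Assumption 2.1 holds with $\Lambda=2$. Continuation decomposability removes the IID shocks but leaves a $d$-dimensional problem.

**5.2. Entry, Exit and Replacement.** A firm has status $k\in\{1,\dots,K\}$, observes market conditions that follow (7), and receives IID payoff shocks. Payoffs are bounded. Its next status has probabilities $q(k'\mid z,a)$, which may depend on the whole state.

Let the reference process draw $k'$ uniformly. Then $w_a(z,z')=Kq(k'\mid z,a)$, so $\Lambda$ can be taken to be $K$ times the number of actions.

The same argument works when the status lies in a unit cube of any dimension and has a transition density bounded by $K$. Thus a problem of Rust's type remains tractable when any number of autoregressive covariates is added.

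**5.3. Investment in Productivity.** Suppose that the first coordinate evolves as
$$z_1'=\rho z_1+b(z,a)+\varsigma W,\qquad W\sim N(0,1),$$
where $\varsigma>0$ and $b$ is measurable with $|b|\le\bar b$. The other coordinates follow (7) with independent shocks. Choose units for $z_1$ so that $2\varsigma^2=1-\rho^2$, and let the reference process set $z_1'=\rho z_1+\sqrt2\,\varsigma W$. The ratio of the two normal densities is at most $\sqrt2\exp(\bar b^2/(2\varsigma^2))$, so $\Lambda$ does not depend on $d$.

## Appendix A: Some Lemmas

**Lemma A.1.** *Let assumption 3.1 hold. Let $S$ be a self-map of the functions bounded by one such that $|Sv-Sv'|\le\beta\max_aP_a|v-v'|$, and let $v_S$ be its fixed point. Let $q\ge1$, and let $u_0=0,u_1,\dots,u_N$ be random functions bounded by one with $\|u_{t+1}-S^qu_t\|_{\mathbb E}\le\delta$ for all $t<N$. Then*
$$\|u_N-v_S\|_{\mathbb E}\le\beta^N+\Gamma H\delta.$$

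*Proof.* The maximum over $a$ is attained by a decision rule. Iterating gives $|S^tv-S^tv'|\le\beta^tP_{\sigma_1}\cdots P_{\sigma_t}|v-v'|$ for suitable rules, so $\|S^tv-S^tv'\|\le\Gamma\beta^t\|v-v'\|$. Apply this to each term of
$$u_N-S^{qN}u_0=\sum_{t<N}\big(S^{q(N-t-1)}u_{t+1}-S^{q(N-t-1)}S^qu_t\big),$$
and use $|S^{qN}u_0-v_S|\le\beta^N$. $\square$

**Lemma A.2.** *Let $\Gamma\ge1$. Suppose that $\|P_\sigma^*g\|\le\Gamma$ for every rule $\sigma$ and every $g\ge0$ with $\|g\|_1\le1$ and $\|g\|\le\Gamma$. Then assumption 3.1 holds.*

*Proof.* For $g\ge0$ we have $\|P_\sigma^*g\|_1=\langle g,P_\sigma1\rangle\le\|g\|_1$. Hence the stated set of functions is invariant under every $P^*_\sigma$. It contains all $g\ge0$ with $\|g\|\le1$. Products of the $P_\sigma^*$ are positive operators, so they have norm at most $\Gamma$, as do their adjoints. $\square$

**Lemma A.3.** *If $B$ is a bounded, self-adjoint, positive semidefinite operator, $\delta>0$ and $k\ge1$ is an integer, then $\langle f,Bf\rangle\le\delta\|f\|^2+\delta^{1-k}\langle f,B^kf\rangle$.*

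*Proof.* Apply the spectral theorem to the inequality $y\le\delta+\delta^{1-k}y^k$, valid for $y\ge0$. $\square$

## Appendix B: Main Proofs

*Proof of theorem 3.1.* Let $J:=\lceil\log_2 4x\rceil$ and $N:=\lceil H\log4x\rceil$, so that $\beta^N$ and $\Gamma H2^{-J}$ are both at most $\varepsilon/(4\Lambda)$. Run (4) for $t=0,\dots,N$ and return $\Psi:=\Psi_{N+1,J}$.

*Step 1 (accuracy).* Taking means in lemma 3.1 gives $\|u_{t+1}-Tu_t\|_{\mathbb E}\le2^{-J}$. By lemma A.1,
$$\|u_N-v^*\|_{\mathbb E}\le\beta^N+\Gamma H2^{-J}\le\varepsilon/(2\Lambda).\tag{8}$$
By lemma 3.1 and (1), $\|\Psi-\psi^*\|_{\mathbb E}\le2^{-J}+\varepsilon/2\le\varepsilon$.

*Step 2 (cost).* Let $c_j$ be the largest cost, over $t$, of a call to $V_{t,j}$, with $c_{-1}=0$. By (4) and property (a), there is an absolute constant $b$ such that
$$c_j\le M+b+\sum_{k=\ell}^jN_k\,(c_{j-k}+c_{j-k-1}+b).$$
We claim that $c_j\le C\,2^{(2+\eta)j}$ with $C:=2(M+b)$. If this holds below level $j$, then by (5) the sum is at most
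$$\sum_{k\ge\ell}2\cdot2^{(2+\eta/2)k}\cdot3C\,2^{(2+\eta)(j-k)}\le\frac C6\,2^{(2+\eta)j},$$
which proves the claim.

Storing the data takes $(N+1)(J+1)$ runs of the coarse scheme. Each makes at most $M$ calls of cost $O(M2^{(2+\eta)J})$. Since $2^J\le8x$, the stated bound follows.

*Step 3 (policy).* Let $\sigma_t$ be the rule that calls $\Psi_{t+1,J}(z)$ and picks an action maximizing $r_a(z)+\beta\Psi_{t+1,J}(z)_a$. The policy uses $\sigma_{N-1},\dots,\sigma_0$ in this order, and a fixed action thereafter.

At each state, $Tu_t-T_{\sigma_t}u_t$ is nonnegative and at most twice the conditional mean of $|\Psi_{t+1,J}-Lu_t|$. Hence $\|u_{t+1}-T_{\sigma_t}u_t\|_{\mathbb E}\le3\cdot2^{-J}$. Moreover,
$$u_N-T_{\sigma_{N-1}}\cdots T_{\sigma_0}0=\sum_{t<N}\beta^{N-1-t}P_{\sigma_{N-1}}\cdots P_{\sigma_{t+1}}(u_{t+1}-T_{\sigma_t}u_t),$$
which has norm at most $3\Gamma H2^{-J}$. Rewards from date $N$ onward contribute at most $\beta^N$ in absolute value. With (8), this gives $\|v^*-\hat v\|_{\mathbb E}\le6\varepsilon/(4\Lambda)\le\varepsilon$. $\square$

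*Proof of corollary 3.1.* For each cell, store the average of $\lceil4\Lambda^2/\gamma^2\rceil$ draws of $w(Z,Z')G(Z')$, where $Z$ follows $\pi$ within the cell and $Z'\sim P(Z,\cdot)$. As in (2), this table lies within $(\gamma/2)\|G\|_{\mathbb E}$ of $\Pi L\bar G$. It therefore lies within $\gamma\|G\|_{\mathbb E}$ of $L\bar G$.

Next, take $g\ge0$ with $\|g\|_1\le1$. We have $P_\sigma^*g=L^*(g\sigma)$, $|g\sigma|\le g$ and $\|\Pi(g\sigma)\|\le p^{-1/2}$. Writing $L=\Pi L+(L-\Pi L)$ and taking adjoints gives $\|P^*_\sigma g\|\le\Lambda p^{-1/2}+\|g\|/2$. Now apply lemma A.2. $\square$

*Proof of proposition 4.1.* Take $g\ge0$ with $\|g\|_1\le1$ and $\|g\|\le\Gamma$. The operator $(P^*P)^n$ has kernel $s$. By Hölder's inequality and interpolation,
$$\langle g,(PP^*)^{n+1}g\rangle=\langle P^*g,(P^*P)^nP^*g\rangle\le D\|P^*g\|_{4/3}^2\le D\|g\|_1\|g\|\le D\Gamma.$$
Since $0\le P_\sigma^*g\le\Lambda P^*g$, lemma A.3 with $B=PP^*$, $k=n+1$ and $\delta=1/(2\Lambda^2)$ yields
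$$\|P^*_\sigma g\|^2\le\Gamma^2/2+\Lambda^2(2\Lambda^2)^nD\,\Gamma=\Gamma^2.$$
Lemma A.2 completes the proof. $\square$

*Proof of proposition 4.2.* We fit $G$ by stochastic gradient steps with a randomly evaluated kernel, a method related to Dai et al. (2014). The kernel is a high power of $L^*L$. Controlling large eigenvalues through such a power is a device used, for example, by Arora et al. (2015). Set
$$\delta:=\frac{\gamma^2}{20\Lambda^2},\quad U:=\lceil\delta^{-n}\rceil,\quad b:=4UD^2,\quad m:=32U^4D^4,\quad\alpha:=\frac Um.$$
These choices give $\alpha^2b^2=2\alpha D^2/b=1/(2m)$.

*Step 1 (the kernel).* Let $K:=(L^*L/\Lambda^2)^n$, which is positive semidefinite. We have
$$L^*Lf(z)=\iint w(y,z)\cdot w(y,z')\,f(z')\,P(y,\mathrm dz')\,P^*(z,\mathrm dy).$$
Therefore $K$ has kernel $s(z,z')\,\mathbb E[\Theta\mid X_0=z,X_n=z']$ with respect to $\pi$, where
$$\Theta:=\prod_{i=1}^n\frac{w(Y_i,X_{i-1})\cdot w(Y_i,X_i)}{\Lambda^2}\in[0,1].$$

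Let $\hat k(z,z'):=\min\{s(z,z'),b\}\,\Theta$, computed from a fresh path with endpoints $z$ and $z'$. Its mean is the kernel of an operator $K_b$. The squared Hilbert–Schmidt norm of $K-K_b$ is at most $\iint s^2\mathbf 1\{s>b\}\,\mathrm d\pi\,\mathrm d\pi\le D^4/b^2$. Hence
$$\langle f,K_bf\rangle\ge\langle f,Kf\rangle-(D^2/b)\|f\|^2.\tag{9}$$

*Step 2 (fitting).* Start with $h_0:=0$. For $i=0,\dots,m-1$, draw $z_i\sim\pi$, compute $y_i:=G(z_i)-h_i(z_i)$ by fresh calls, and store $(z_i,y_i)$. Define the estimator
$$h_{i+1}:=h_i+\alpha\,y_i\,\hat k(z_i,\cdot).$$
Let $e_i:=\bar G-\bar h_i$ and $E_i:=\|G-h_i\|_{\mathbb E}^2$.

Given $z_i$ and the earlier data, $y_i$ has mean $e_i(z_i)$. Also $\mathbb Ey_i^2=E_i$. Given all stored data, a call to $G-h_i$ is independent of a call to $\hat k(z_i,\cdot)$. Expanding the square and using (9), we obtain
$$E_{i+1}\le E_i-2\alpha\,\mathbb E\langle e_i,K_be_i\rangle+\alpha^2b^2E_i\le(1+1/m)E_i-2\alpha\,\mathbb E\langle e_i,Ke_i\rangle.$$
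It follows that $E_i\le3E_0$ for all $i\le m$. Summing over $i$ then gives $2\alpha\sum_{i<m}\mathbb E\langle e_i,Ke_i\rangle\le4E_0$.

Draw and store a uniform index $I\in\{0,\dots,m-1\}$, and put $h:=h_I$ and $e:=e_I$. Then
$$\mathbb E\|e\|^2\le3E_0,\qquad\mathbb E\langle e,Ke\rangle\le2E_0/U,\qquad\|h\|_{\mathbb E}\le3\sqrt{E_0}.$$

*Step 3 (the scheme).* Return $\hat LG:=L_mh$, whose mean is $L\bar G-Le$. By lemma A.3 with $B=L^*L/\Lambda^2$ and $k=n$,
$$\mathbb E\|Le\|^2\le\Lambda^2\big(3\delta+2\delta^{1-n}/U\big)E_0\le5\Lambda^2\delta E_0=\gamma^2E_0/4.$$
By (2) and $m\ge32/\delta$, we also have $\|L_mh-L\bar h\|^2_{\mathbb E}\le9\Lambda^2E_0/m\le\gamma^2E_0/4$. Since $E_0=\|G\|^2_{\mathbb E}$, property (b) holds.

The fit makes $m$ calls to $G$. Both the remaining work and a call to $\hat LG$ take $O(nm^2)$ operations, and such a call does not use $G$. $\square$

*Proof of proposition 4.3.* Let $N:=\lfloor(\Lambda/4)^n\rfloor$. By Marcus et al. (2018), there is a $\Lambda$-regular bipartite multigraph with $N$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{\Lambda-1}$. Let $P$ be that matrix divided by $\Lambda$, with $\pi$ uniform. Then
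$$|s-1|\le N(4/\Lambda)^n\le1\quad\text{and}\quad|NP^{2n+1}(z,z')-1|\le N(2/\sqrt\Lambda)^{2n+1}<1.$$
So $D=2$ is admissible, and any state leads to any other in exactly $2n+1$ steps. The algorithm may use $P$ in any way at no cost.

Let the actions select among the $\Lambda$ outgoing edges, so that $\sum_aw_a\le\Lambda$. Consider zero rewards, for which $\psi^*=0$, and the rewards $r_a=(1-\beta)\mathbf 1_{\{z_0\}}$ for $z_0\in\mathsf Z$. For the latter, every component of $\psi^*$ is everywhere at least $(1-\beta)\beta^{2n+1}\ge1/(2H)$.

Suppose that the cost is at most $N/8$. Run the algorithm on zero rewards, including one call at $z\sim\pi$, and draw $z_0$ uniformly and independently. With probability at least $7/8$, the reward at $z_0$ is never evaluated. On that event, the same random numbers produce the same output for both problems. The triangle inequality gives $\sqrt{7/8}/(2H)\le2/(5H)$, which is false. $\square$

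*Proof of theorem 4.2.* In case (1), $X_0$ and $X_n$ are jointly Gaussian and each is standard normal. Their cross covariance is $(AA^\top)^n$, with eigenvalues $\lambda_i\in[0,\rho^{2n}]$. Let $n$ be the least positive integer with $d\rho^{4n}\le1/18$.

After an orthogonal change of coordinates, the joint law is a product of centered normals with variances $1\pm\lambda_i$. For $0<\nu<4/3$, the density of $N(0,\nu)$ relative to $N(0,1)$ has fourth moment $\nu^{-3/2}(4-3\nu)^{-1/2}$. Since $\sum_i\lambda_i^2\le1/18$,
$$\iint s^4\,\mathrm d\pi\,\mathrm d\pi=\prod_i(1-\lambda_i^2)^{-3/2}(1-9\lambda_i^2)^{-1/2}\le(17/18)^{-3/2}\sqrt2<2.$$

In case (2), $s$ is a product of $d$ factors, each within $\rho^{2n}/p$ of one. Let $n$ be the least positive integer with $d\rho^{2n}/p\le1/2$. Then $s\le2$.

In both cases we can take $D=2$, and $\Lambda^{cn}$ is bounded by a constant times a power of $d$. Evaluating $s$ and sampling a conditioned path require only Gaussian conditioning or finite matrix products, which take polynomially many scalar operations in $d$. The claim follows from theorem 4.1. $\square$

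## Appendix C: Proof of Theorem 4.3

We replace (7) by a process with finite memory in which consecutive states have exactly the original joint law. Exactness matters because $r$ and $w$ are only measurable. Below, $C$ denotes constants that depend only on $\Lambda$ and $\rho$.

Fix $\theta\in(0,1/2]$ and let $q$ be the least integer $q\ge3$ with $\rho+\rho^{2q-3}/\theta+1/q\le1$. Then $q\le C\log(1/\theta)$.

*Step 1 (finite memory).* Put
$$E:=A^{q-1}(A^{q-2})^\top\quad\text{and}\quad\hat A:=\frac{A+(1-\theta)E/\theta}{1-1/q},$$
so that $\|\hat A\|\le1$. Let the shocks $\xi_t=(W_t,W_t',U^t)$ be IID with three independent components. The vectors $W_t$ and $W_t'$ are standard normal. The path $U^t=(U^t_0,\dots,U^t_{q-1})$ is a stationary stretch of (7) with $\hat A$ in place of $A$. Define
$$\tilde Z_t:=\sqrt{1-\theta}\,\Big(\sum_{i=0}^{q-2}A^i\Sigma^{1/2}W_{t-i}+A^{q-1}W'_t\Big)+\sqrt\theta\,\Big(q^{-1/2}\sum_{i=0}^{q-1}U^{t-i}_i\Big).$$

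Both bracketed processes have covariance $I$. Their first order autocovariances are $A-E$ and $(1-1/q)\hat A$. Hence $(\tilde Z_t,\tilde Z_{t+1})$ has the law of a stationary pair from (7). Also, $\tilde Z_t=\zeta(\omega_t)$ is a linear function of the window $\omega_t:=(\xi_{t-q+1},\dots,\xi_t)$.

*Step 2 (an auxiliary problem).* Let $\tilde P$ be the transition kernel of the windows and $\tilde\pi$ their law. Norms of functions of $\omega$ are taken under $\tilde\pi$. Put $\tilde w(\omega,\omega'):=w(\zeta(\omega),\zeta(\omega'))$. For a function $u$ of the window, let
$$x(\omega):=\int\tilde w(\omega,\omega')u(\omega')\,\tilde P(\omega,\mathrm d\omega'),\qquad y(\omega):=\int\tilde w(\omega,\omega')\,\tilde P(\omega,\mathrm d\omega'),$$
$$\tilde P_au:=\frac{x_a}{\max\{1,y_a\}},\qquad\tilde Tu:=\operatorname{clip}\max_a\{r_a\circ\zeta+\beta\tilde P_au\}.$$
Each $\tilde P_a$ has mass at most one and is dominated by $\Lambda\tilde P$. Let $\tilde v$ be the fixed point of $\tilde T$.

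These kernels satisfy assumption 3.1 with $\Gamma=\Lambda^q$. For products of at most $q$ kernels, this follows from domination. For longer products, note that $\tilde P^q(\omega,\cdot)=\tilde\pi$. The last $q$ factors therefore map $f$ to a function bounded by $\Lambda^q\|f\|$, and the other factors preserve this bound.

*Step 3 (the two values are close).* Write
$$\tilde Z_{t+1}=A\tilde Z_t+\Sigma^{1/2}(S+S'),$$
where $S$ is linear in $\omega_t$ and $S'$ is linear in $\xi_{t+1}$. The term in $W_{t+1}$ shows that $\operatorname{Cov}S'\succeq(1-\theta)I$. By step 1, $S+S'$ is standard normal and independent of $\tilde Z_t$. As $S'$ is independent of $\omega_t$, we get $\operatorname{Cov}S\preceq\theta I$. Moreover, $S$ is uncorrelated with $\tilde Z_t$, and hence independent of it.

For measurable $\varphi$ with $|\varphi|\le\Lambda$, let
$$F(z,h):=\mathbb E\,\varphi\big(z,Az+\Sigma^{1/2}(h+S')\big).$$
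Then $F(\tilde Z_t,S)$ is the conditional mean of $\varphi(\tilde Z_t,\tilde Z_{t+1})$ given $\omega_t$, while $\mathbb EF(z,S)=\int\varphi(z,z')P(z,\mathrm dz')$. By Pinsker's inequality, $F(z,\cdot)$ is Lipschitz with constant $\Lambda/\sqrt{1-\theta}$.

A $\lambda$-Lipschitz function of a standard normal vector deviates from its mean by more than $\delta$ with probability at most $2e^{-\delta^2/(2\lambda^2)}$ (Boucheron et al. (2013), theorem 5.6). Taking $\lambda=\Lambda\sqrt{2\theta}$ gives, for every $z$,
$$\mathbb P\big\{|F(z,S)-\mathbb EF(z,S)|>\Lambda\theta^{1/4}\big\}\le2\exp(-\theta^{-1/2}/4).$$

Apply this to $\varphi=w_a(z,z')v^*(z')$ and to $\varphi=w_a$, for each $a$, and take $u=v^*\circ\zeta$. Outside a set $\Omega$ with $\tilde\pi(\Omega)\le4\Lambda\exp(-\theta^{-1/2}/4)$, we obtain
$$|x_a-(P_av^*)\circ\zeta|\le\Lambda\theta^{1/4}\quad\text{and}\quad y_a\le1+\Lambda\theta^{1/4}\quad\text{for all }a.$$
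Since $|x_a|\le y_a$, we have $|\tilde P_au-x_a|\le(y_a-1)^+$. The Bellman equation for $v^*$ now gives
$$|\tilde Tu-u|\le\Delta:=2\Lambda\theta^{1/4}+2\cdot\mathbf 1_\Omega.$$

Thus $|\tilde v-u|\le\Delta+\beta\tilde P_\sigma|\tilde v-u|$ for some rule $\sigma$, and so $|\tilde v-u|\le\sum_t\beta^t\tilde P_\sigma^t\Delta$. By step 2,
$$\|\tilde v-v^*\circ\zeta\|\le H\big(2\Lambda\theta^{1/4}+2\Lambda^q\,\tilde\pi(\Omega)^{1/2}\big)\le CH\theta^{1/4}.\tag{10}$$
The last inequality holds because $\Lambda^q$ is at most a fixed power of $1/\theta$.

*Step 4 (estimating $\tilde T^q$).* Say that a function $f$ with $|f|\le1$ has *cost constant* $c\ge1$ if, for each $j\ge0$, it has an estimator $G_j$ with root mean square error at most $2^{-j}$ at every window and cost at most $c\,8^j$. We take $G_0=0$. In steps 4 and 5, drawing a shock, forming a window and applying $\zeta$ each count as one operation.

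If $f$ has cost constant $c$, then $\tilde Tf$ has cost constant $Cc$. To see this, fix $j$ and put $I:=j+\lceil\log_212\Lambda\rceil$. Define $x$ as in step 2 with $u=f$.

- Estimate $x(\omega)$ by the sum over $i=1,\dots,I$ of independent averages of $6^{I-i}$ draws of $\tilde w(\omega,\omega')(G_i-G_{i-1})(\omega')$, with $\omega'\sim\tilde P(\omega,\cdot)$. The variance is at most $\sum_i9\Lambda^24^{-i}6^{i-I}\le27\Lambda^24^{-I}$, and the bias is at most $\Lambda2^{-I}$.
- Estimate $y(\omega)$ by the average of $4^I$ draws of $\tilde w(\omega,\omega')$. The root mean square error is at most $\Lambda2^{-I}$.

Call these estimates $\hat x$ and $\hat y$, and substitute $\hat x_a/\max\{1,\hat y_a,|\hat x_a|\}$ for $\tilde P_af$ in $\tilde Tf$. This ratio is exact at $(x,y)$, and its error is at most $2|\hat x-x|+|\hat y-y|$. The resulting root mean square error is at most $(2\sqrt{28}+1)\Lambda2^{-I}\le2^{-j}$, and the cost is $O(c\,8^I)$, as required.

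Repeat this construction $q$ times, starting from a function $u$ that can be evaluated exactly. We obtain an estimator of $\tilde T^qu(\omega)$ with error $2^{-j}$ and cost at most $M:=C^q8^j$, counting an evaluation of $u$ as one operation. Its randomness is a tree of IID shocks whose shape depends on neither $\omega$ nor $u$. It evaluates $u$ only at depth $q$, where the window consists entirely of shocks from the tree. *These evaluation points therefore do not depend on $\omega$.*

*Step 5 (iteration).* Set $u_0:=0$. Given $u_t$, draw a new tree, freeze it, and let $u_{t+1}(\omega)$ be the resulting estimate of $\tilde T^qu_t(\omega)$. Store the values of $u_t$ at the depth $q$ nodes, of which there are at most $M$. After that, $u_{t+1}$ can be evaluated at any window at cost $M$. Each stage therefore costs $O(M^2)$.

The new tree is independent of $u_t$, so $\|u_{t+1}-\tilde T^qu_t\|_{\mathbb E}\le2^{-j}$. By lemma A.1 and (10),
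$$\|u_N-v^*\circ\zeta\|_{\mathbb E}\le\beta^N+\Lambda^qH2^{-j}+CH\theta^{1/4}.$$
Each term is at most $\varepsilon$ if $N=\lceil H\log(1/\varepsilon)\rceil$, $\theta$ is a small constant times $(\varepsilon/H)^4$, and $j=\lceil\log_2(\Lambda^qH/\varepsilon)\rceil$. Then $q$ and $j$ are at most $C\log(2H/\varepsilon)$, so $M$ and $N$ are polynomial in $H/\varepsilon$.

Given a state $z$, draw $\omega$ from $\tilde\pi$ conditioned on $\zeta(\omega)=z$, and set $V(z):=u_N(\omega)$. If $z\sim\pi$, then $\omega\sim\tilde\pi$, so $\|V-v^*\|_{\mathbb E}\le3\varepsilon$. By (1) and (2), the estimator $\Psi:=L_{\lceil\varepsilon^{-2}\rceil}V$ satisfies $\|\Psi-\psi^*\|_{\mathbb E}\le4\Lambda\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/(4\Lambda)$ gives the required accuracy.

The total number of operations is $O(NM^2+M\varepsilon^{-2})$, which does not depend on $d$. Apart from evaluations of $r$ and $w$, each consists of Gaussian sampling or linear algebra of size polynomial in $d$ and $q$. $\square$
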